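# Order-Optimal Staleness-Adaptive Step Sizes for Strongly Convex Asynchronous SGD under Unimodal I.I.D. Staleness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous parallel SGD (*AsyncPSGD*) applies gradients computed at old iterates. A common remedy is to make the step size a function $\alpha(\tau)$ of the staleness $\tau$. We determine how much this can achieve on smooth strongly convex problems whose condition number $\kappa$ exceeds an absolute constant. For i.i.d. staleness with any unimodal distribution, and any prescribed noise floor, we give a formula for the best convergence time over all real functions $\alpha$. The formula is exact up to universal constants and is attained by an explicit step size. Under Poisson staleness, or Conway–Maxwell–Poisson staleness of fixed shape, no function $\alpha$ saves more than a constant factor in gradient evaluations over synchronous SGD. Under spread-out distributions the saving can be unbounded. Pareto tails give the accelerated dependence $\sqrt\kappa$, without a momentum buffer, on a range of $\kappa$ that grows with the staleness scale. The upper bound also holds, with high probability, for large systems of independent workers with suitably regular computation times.

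## I. Introduction

In *AsyncPSGD*, $m$ workers compute stochastic gradients and a parameter server applies each one when it arrives. No worker waits, but the model changes while a gradient is being computed. The number of intervening updates is the *staleness* $\tau$ of that gradient. The server observes $\tau$, so a step size $\alpha(\tau)$ costs almost nothing to implement.

**Motivation and summary of state-of-the-art.** Mitliagkas et al. [2] showed that geometric staleness acts in expectation like momentum, and asked about convergence under other distributions. Bäckström, Papatriantafilou and Tsigas [1] found that Poisson and Conway–Maxwell–Poisson (CMP) distributions fit measured staleness better. They proposed to derive $\alpha(\tau)$ from the distribution so as to tune the implicit momentum, motivated by the limited scalability of synchronous SGD (*SyncPSGD*).

This raises a question: *given the staleness distribution, which function $\alpha$ is best, and how fast is it?* The standard guarantees for delay-adaptive SGD [4], [5] have an optimization time of order $\kappa m$, as for *SyncPSGD*. The accelerated methods of [8]–[10] store additional vectors at the server.

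**Challenges.** An identity for the expected update does not imply convergence. Giving weight to a rare staleness value requires a large step, which amplifies noise. Moreover, $\alpha$ has infinitely many free values of either sign, and a lower bound must exclude every cancellation among them.

**Contributions.** We consider smooth strongly convex objectives with $\kappa$ above an absolute constant.

- For every unimodal i.i.d. staleness law, we determine the optimal trade-off between convergence time and noise floor, up to universal constants (Theorem 1).
- For every i.i.d. law, unimodal or not, we characterize when staleness costs only a constant factor in statistical efficiency (Corollary 1).
- We evaluate the trade-off for the four staleness models compared in [1] and for two straggler models. Laws with comparable means behave very differently (Corollary 2).
- We extend the upper bound to the dependent staleness of $m$ independent workers, for regular computation times, large $m$, and a noise floor proportional to $1/m$ (Theorem 4).

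Section II gives the preliminaries and Sections III–VI the results. Related work and conclusions follow. All proofs are in the appendix.

## II. Preliminaries

### A. Stochastic Gradient Descent

We minimize a function $f$ on a Euclidean space of any dimension. After scaling, $f$ has a $1$-Lipschitz gradient and is $\mu$-strongly convex, with $\mu=1/\kappa$. Its minimizer is $x^*$, and $R=|x_0-x^*|$. Throughout, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$. Unless stated otherwise, $c,C$ and the constants in $\lesssim,\asymp$ are universal.

### B. System Model and Asynchronous SGD

A *rule* is any function $\alpha:\{0,1,\dots\}\to\mathbb R$. The algorithm of [1] is

$$x_{t+1}=x_t-\alpha(\tau_t)\big(\nabla f(x_{t-\tau_t})+\zeta_t\big),\tag{1}$$

with no update when $\tau_t>t$. Given the past and $\tau_t$, the noise $\zeta_t$ has mean zero and second moment at most $\sigma^2$.

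Until Section VI we use the model of [2]: $\tau_t$ is independent of the past and has law $p=(p_i)_{i\ge0}$. We write $F(n)=\mathbf P[\tau<n]$. The law is *unimodal* if $p_i$ is nondecreasing up to some index $i_0$ and nonincreasing from $i_0$ on.

Let $T$ be a positive integer and $s>0$. A rule *achieves* $(T,s)$ if there is $C_0<\infty$ such that, for all $f$, $x_0$, $\sigma$, noise processes and $N\ge0$,

$$\frac1T\sum_{t=N}^{N+T-1}\mathbf E|\nabla f(x_t)|^2\le C_0e^{-N/T}R^2+\frac{\sigma^2}{s}.\tag{2}$$

Thus $T$ is the convergence time, counted in gradient evaluations, and $s$ is the factor by which the noise is reduced. Let $T^*(p,\kappa,s)$ be the least $T$ for which some rule achieves $(T,s)$.

### C. Momentum

Put

$$w_i=p_i\alpha(i),\qquad A=\mathbf E[\alpha(\tau)^2].$$

The conditional mean of the update (1) is $-\sum_{i\le t}w_i\nabla f(x_{t-i})$. The kernel $w$ is therefore the implicit momentum of [1], [2], and $A$ measures the noise incurred in producing it.

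## III. On the scalability of AsyncPSGD

For $s\ge1$, define the *horizon*

$$h=\min\{n\ge1:\ nF(n)\ge s\}.$$

During $h$ steps, on average at least $s$ gradients of staleness below $h$ arrive.

A *profile of length $M\ge h$* is a sequence $v$, vanishing for $i\ge M$, such that

$$h^{-2}\ge v_0\ge v_1\ge\dots\ge0,\qquad \sum_{i\ge h}\frac{v_i^2}{p_i}\le\frac1{sh}.\tag{3}$$

Here $0/0=0$, and a positive number divided by $0$ is infinite. We call $|v|=\sum_iv_i$ the *mass* of $v$, and the sum in (3) its *cost*. Let $\Gamma(M)$ be the largest mass of a profile of length $M$, and set

$$\mathcal T(p,\kappa,s)=\min_{M\ge h}\Big(M+\frac{\kappa}{\Gamma(M)}\Big).\tag{4}$$

Computing $\Gamma(M)$ is a finite convex program. Since $\Gamma(h)=1/h$, we have $\mathcal T\le2\kappa h$.

**Theorem 1.** *Let $\kappa\ge\kappa_0$ and $s\ge1$. For every unimodal i.i.d. staleness law,*

$$T^*(p,\kappa,s)\asymp\mathcal T(p,\kappa,s).$$

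*For every i.i.d. staleness law,*

$$h\sqrt\kappa+\kappa\sqrt{sh}\ \lesssim\ T^*\ \lesssim\ \mathcal T\le2\kappa h.$$

*If $s<1$, or if (2) is required only for $\sigma=0$, these bounds hold with $h$ and the other expressions evaluated at $s=1$.*

The theorem combines Theorems 2 and 3 below. It shows that, for unimodal laws, negative steps and oscillating kernels gain at most a constant factor.

**Corollary 1.** *Let $s\ge1$. Sequential SGD has $T^*\asymp\kappa s$. SyncPSGD with $m$ workers and the best constant step size has convergence time $\asymp\kappa(m+s)$ in gradient evaluations. For every i.i.d. staleness law,*

$$\sqrt{h/s}\ \lesssim\ \frac{T^*}{\kappa s}\ \lesssim\ h/s.$$

*In particular, the best rule is within a constant factor of sequential SGD exactly when $h=O(s)$.*

Thus $s$ is the critical batch size, beyond which extra synchronous workers do not reduce the order of the number of rounds. The next result describes *AsyncPSGD* in that regime. Recall that $\mathrm{CMP}(\lambda,\nu)$ has $p_i\propto\lambda^i/(i!)^\nu$, and that [1] takes $\lambda=m^\nu$.

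**Corollary 2.** *For integers $m\ge2$, $1\le s\le m$ and $\kappa\ge\kappa_0$, the optimal convergence times under i.i.d. staleness have the following orders. Constants may depend on the fixed parameters $\nu>0$ and $a>1$.*

| Staleness law | Order of $T^*$ |
|---|---|
| Constant $m$, $\mathrm{Poisson}(m)$, or $\mathrm{CMP}(m^\nu,\nu)$ | $\kappa m$ |
| $\mathrm{Geom}(1/m)$, or uniform on $\{0,\dots,2m\}$ | $\kappa^{2/3}\sqrt{ms}+\kappa m^{1/4}s^{3/4}$ |
| $m+\mathrm{Geom}(1/m)$ | $m\sqrt\kappa+\kappa m/\log(2m/s)$ |
| Pareto: $p_i\propto i^{-1-a}$ for $i\ge m$ | $m\sqrt\kappa+\kappa m\,(s/m)^{1/(a+2)}$ |

All these laws have mean of order $m$. In the first row, which contains the models favoured in [1], adaptive step sizes face the same scalability limit as *SyncPSGD*. This is consistent with the constant-factor gains measured in [1].

In the last two rows every gradient has staleness at least $m$. Even so, the optimal time can be smaller, by an unbounded factor, than for constant staleness $m$. The late gradients do the work of a momentum buffer. In the Pareto case, $T^*\asymp m\sqrt\kappa$ whenever $\kappa_0\le\kappa\le(m/s)^{2/(a+2)}$. This is the order of the lower bound in [6] for all linear-span first-order methods with delay $m$.

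## IV. The proposed step size

Given a profile $v$ of length $M$ and a small constant $\eta>0$, first smooth the profile:

$$y_i=\eta^2\sum_{j=1}^M(v_{j-1}-v_j)\,(1-i/j)_+^2.$$

Then use the rule

$$\alpha(\tau)=\begin{cases}\dfrac{\eta}{hF(h)},&\tau<h,\\[2mm] y_\tau/p_\tau,&\tau\ge h.\end{cases}\tag{5}$$

Gradients younger than the horizon receive a common step size and damp oscillations. Older gradients supply momentum. Those with $\tau\ge M$ are dropped.

**Theorem 2.** *There is a universal $\eta>0$ with the following property. For every i.i.d. staleness law, every $s\ge1$ and every nonzero profile $v$ of length $M$, rule (5) achieves $(T,s)$ with a universal $C_0$ and*

$$T=\big\lceil\eta^{-3}(M+\kappa/|v|)\big\rceil.$$

The main idea is that the convex kernel $y$ dissipates energy. Comparing function values about $h$ steps apart controls the errors due to delay and noise, without treating the momentum itself as an error.

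Dividing by $p_\tau$ to shape the kernel is an idea of [1]. Their Theorem 4 makes $w$ constant at all ages. This gives $A=\infty$, so by Lemma 2 below that rule cannot satisfy (2) without modification. Their experiments use a clipped and truncated rule.

## V. Lower bound analysis

The lower bound uses only the functions $f(x)=\lambda x^2/2$ with $\mu\le\lambda\le1$. We attach to a convergent rule a function $X(n)$, which measures its cumulative gain over $n$ steps.

**Lemma 1.** *Suppose $A<\infty$ and (2) holds for $\sigma=0$. There is a function $X:(0,\infty)\to(0,\kappa)$ such that $X(n)/n^2$ is nonincreasing and the following hold.*

*(a) $\kappa/(1+2T/n)^2\le X(n)\le(1+2n)^2$.*

*(b) For integers $n\ge1$, $X(n)\lesssim1+n\sum_{i<n}|w_i|$.*

*(c) We have $\kappa/T\lesssim\sum_i|w_i|$. For integers $1\le n\le T$,*

$$\frac\kappa T\lesssim\frac{1+X(n)}n+\Omega_n,\qquad\Omega_n=\sum_{i\ge n}|w_i|e^{-i/T}.$$

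Convergence for a whole interval of curvatures forces a certain analytic function to omit a ray. The Schwarz–Pick lemma then gives the monotonicity, and the maximum principle gives (b) and (c).

**Lemma 2.** *If a rule achieves $(T,s)$ with $s\ge1$, then $A\lesssim1/(sh)$. If it satisfies (2) only for $\sigma=0$, the same holds with $s=1$.*

The reason is that an error cannot be corrected in fewer than about $h$ steps, so noise accumulates for that long.

**Theorem 3.** *Under either hypothesis of Lemma 2, with $s=1$ in the second case, $T\gtrsim h\sqrt\kappa+\kappa\sqrt{sh}$. If $p$ is unimodal, then also $T\gtrsim\mathcal T(p,\kappa,s)$.*

The proof uses Hardy's inequality to turn $X(n)/n^2$ into a profile of length $2T$ and mass $\gtrsim\kappa/T$.

## VI. Systems of independent workers

In an actual system the staleness values are dependent, as [1] points out. Consider $m$ workers whose completion times are independent stationary renewal processes, independent of the sampled data. Computation times have density $q$ and mean $1$. At each completion after time zero, the server performs (1) and the worker reads the new iterate. The staleness $\tau_t$ is the number of other completions during the job.

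**Theorem 4.** *Let $q$ be bounded and unimodal, zero on $[0,d_0)$ and positive on $(d_0,\infty)$, for some $d_0>0$. Fix $\kappa$ and $\theta\in(0,1]$. Put $s=\theta m$ and $p_i=\int_{i/m}^{(i+1)/m}q$, and use rule (5) with a profile attaining (4).*

*There are $m_0$ and $c_1>0$, depending on $q,\kappa,\theta$, such that the following holds for each $m\ge m_0$ and $N\ge0$. With probability at least $1-(N+1)e^{-c_1m}$ over the schedule, (2) holds at $N$ for all objectives, with a universal $C_0$ and $T\lesssim\mathcal T(p,\kappa,s)$. The expectation in (2) is over the gradient noise only.*

The proof uses only that the schedule has approximately the right staleness statistics on short windows. For Pareto computation times, the calculation in Corollary 2 gives $T=O_a(m\sqrt\kappa+\kappa m\theta^{1/(a+2)})$ for large $m$. The gain over *SyncPSGD* therefore persists in the actual worker system.

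## VII. Related work

The closest works are [1] and [2], which introduced the questions studied here through identities for the expected update. The convex bounds of [1] grow linearly in the mean staleness. In [2], rates for the expected iterate on quadratics are computed under geometric staleness. Yu, Chen and Poor [11] study a delay differential approximation for general computation times, and observe that small staleness can slightly speed up convergence. These works do not optimize over all rules.

Delay-adaptive step sizes are analysed in [3]–[5]. Their guarantees scale with the average delay or the number of workers, and [4], [5] allow adversarial delays. Tight bounds for fixed delay appear in [6], and [7] relates critical delays to critical batch sizes.

Methods with server-side memory lie outside (1) and can be faster. Tyurin and Richtárik [9] and Attia, Gaash and Koren [8] accumulate mini-batches. Our horizon is closely related to the delay quantiles of [8]. The DREAM method [10] attains time $\tau\sqrt\kappa$ for fixed delay, exact gradients and large $\kappa$, using explicit momentum. Without delays, trade-offs between rate and noise for momentum methods are studied in [12], [13].

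Several of our tools have precedents. The upper bound uses perturbed iterates [15], the positivity of convex kernels behind Pólya's criterion, and multi-step convexity inequalities of Zames–Falb type [10], [16]. The omitted-ray argument is Tannenbaum's gain-margin method, applied to optimization in [14]. To our knowledge, the estimates in Lemma 1(b) and (c), and the characterization (4), are new.

## VIII. Conclusions and Future Work

For unimodal i.i.d. staleness and smooth strongly convex objectives, formula (4) determines up to constants what a staleness-adaptive step size can achieve. The young gradients set the horizon, and the rest of the distribution determines how much momentum is affordable.

Our rules use knowledge of $p$, $\kappa$ and $s$, and we have not optimized constants. The lower bound does not cover time-varying rules or averaged outputs. A matching lower bound for the systems of Section VI, a sharp formula for multimodal laws, and non-convex objectives are left for future work.

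## Appendix

### Proof of Theorem 2

Constants $C$ in this proof do not depend on $\eta$, which is taken sufficiently small. The definition of $y$ gives $0\le y_i\le\eta^2v_i$ and $\sum y_i\ge\eta^2|v|/3$.

Put $W=\sum w_i$, $r=w-y$ and $\delta=1/T$. Then $r$ is supported on $[0,h)$, and (3) and (5) give

$$\sum r_i\ge\frac\eta{2h},\qquad\sum|r_i|\le\frac{2\eta}h,\qquad A\le\frac{2\eta^2}{sh},\tag{6}$$

$$\max\Big(\frac\eta h,\sum y_i\Big)\le W\le\frac{2\eta M}{h^2},\qquad\delta M\le\eta,\qquad\delta\le3\eta\mu W.\tag{7}$$

Sequences are extended by zero to negative indices. Write $*$ for convolution, $(Sa)_t=a_{t-1}$, $B_j=S+\dots+S^j$ and $\bar k_j=\sum_{i\ge j}k_i$. Define

$$\langle a,b\rangle=\sum_{t=0}^{N+T-1}e^{\delta t}\,\mathbf E[a_t\cdot b_t],\qquad\|a\|^2=\langle a,a\rangle,\qquad Z=\sum_{t=0}^{N+T-1}e^{\delta t}.$$

For $j\le4M$ we have $\|S^ja\|\le2\|a\|$.

**Lemma 3.** *Let an adapted square-integrable process satisfy*

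$$x_{t+1}=x_t-(w*g)_t+d_t+\xi_t,\qquad g_t=\nabla f(x_t),$$

*where $d_t$ is known at time $t$ and $\xi_t$ has conditional mean zero. Then $\|g\|^2\le C(h/\eta)\Lambda$, where*

$$\Lambda=R^2+\|\xi\|^2+(h/\eta)\|d\|^2.$$

*Proof.* **Step 1: the momentum kernel.** Let $\omega=e^{\delta/2}$. Put $\tilde g_t=\omega^tg_t$ for $0\le t<N+T$, and $\tilde g_t=0$ otherwise. For $n\ge1$ let

$$\beta_n=\sum_{t\in\mathbb Z}\mathbf E\Big|\sum_{0\le i<n}\tilde g_{t-i}\Big|^2.$$

For a finitely supported kernel $k$, put $\tilde k_i=\omega^ik_i$ and $k''_n=k_{n-1}-2k_n+k_{n+1}$. The expansions

$$\tilde k_i=\sum_{n\ge1}\tilde k''_n(n-i)_+=\sum_{n>i}(\tilde k_{n-1}-\tilde k_n)$$

give

$$2\langle g,k*g\rangle=k_0\|g\|^2+\sum_n\tilde k''_n\beta_n,\qquad\|k*g\|\le\sum_n|\tilde k_{n-1}-\tilde k_n|\sqrt{\beta_n}.\tag{8}$$

Let $c_n=y''_n\ge0$ and $Q=\sum c_n\beta_n$. Each sequence $(1-i/j)_+^2$ has second difference at least $j^{-2}$ at $1\le n\le j$. Summing over $j\le M$ gives

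$$y_{n-1}\le M^2c_n,\qquad y_{n-1}-y_{n+1}\le4Mc_n.$$

We also have the identity

$$\omega^{-n}\tilde k''_n=k''_n-(1-\omega^{-1})(k_{n-1}-k_{n+1})+(\omega+\omega^{-1}-2)k_{n+1}.$$

For $k=y$ it gives $\tilde k''_n\ge c_n/2$, since $\delta M\le\eta$. For $k=\bar y$, the bound $\bar y_n\le My_{n-1}$ gives $\tilde k''_n\le CMc_n$ and $|\tilde k_{n-1}-\tilde k_n|\le Cy_{n-1}$. By (8) and Cauchy–Schwarz,

$$\langle g,y*g\rangle\ge Q/4,\qquad\langle g,\bar y*g\rangle\le W\|g\|^2+CMQ,\qquad\|\bar y*g\|^2\le CWM^2Q.\tag{9}$$

**Step 2: function values.** Convexity and smoothness imply [17, Theorem 2.1.5]

$$f(x')\ge f(x)+\nabla f(x)\cdot(x'-x)+\tfrac12|\nabla f(x')-\nabla f(x)|^2.$$

Apply this with $x=x_t$ and $x'=x_{\max(t-j,0)}$, for $1\le j\le2h$. Put

$$D_j=\|g-S^jg\|^2,\qquad\Phi=\sum_{t<N+T}e^{\delta t}\,\mathbf E[f(x_t)-f(x^*)].$$

Summing with weights $e^{\delta t}$ gives

$$\langle g,B_j(w*g)\rangle+D_j/4\le\langle g,B_j(d+\xi)\rangle+Ch(\delta\Phi+R^2).\tag{10}$$

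The term $ChR^2$ covers the times $t<j$.

Let $D$ be the average of $D_1,\dots,D_{2h}$. Averaging the inequality $\sqrt{D_i}\le\sqrt{D_j}+2\sqrt{D_{|i-j|}}$ over $j$ gives $D_i\le CD$ for $i\le2h$. Taking $j=2h$ extends this to $i\le4h$. Hence, by (6),

$$\langle g,B_j(r*g)\rangle\ge\frac{j\eta}{2h}\|g\|^2-C\eta\|g\|\sqrt D.$$

Since $y$ is nonincreasing, $S^ly-y$ has $\ell^1$ norm at most $2ly_0\le2l\eta^2/h^2$. By (9),

$$\langle g,B_j(y*g)\rangle\ge jQ/4-C\eta^2\|g\|^2.$$

Martingale orthogonality gives

$$\langle g,B_j\xi\rangle=\langle g-S^jg,B_j\xi\rangle\le C\sqrt{hD}\,\|\xi\|.$$

Finally, $\langle g,B_jd\rangle\le Ch\|g\|\|d\|$. Average (10) over $j$ and apply Young's inequality. For small $\eta$ this yields

$$Q+\frac\eta h\|g\|^2\le C(\delta\Phi+\Lambda).\tag{11}$$

**Step 3: distance to the optimum.** Let $z_t=x_t-x^*-(\bar w*g)_t+Wg_t$. Then $z_0=x_0-x^*$ and

$$z_{t+1}=z_t-Wg_t+d_t+\xi_t.$$

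Expand the square and sum with weights $e^{\delta t}$. Use strong convexity, $|d_t-Wg_t|^2\le2|d_t|^2+2W^2|g_t|^2$, and $2\langle d,z\rangle\le\delta\|z\|^2+T\|d\|^2$. The terms in $W^2\|g\|^2$ cancel, leaving

$$2W\Phi+\mu W\|x-x^*\|^2\le2W\langle g,\bar w*g\rangle+2\delta\|z\|^2+R^2+\|\xi\|^2+3T\|d\|^2.$$

Since $\bar w=\bar y+\bar r$ and $\sum|\bar r_j|\le2\eta$, (9) gives

$$\langle g,\bar w*g\rangle\le(W+4\eta)\|g\|^2+CMQ,$$

$$\|z\|^2\le C\big(\|x-x^*\|^2+WM^2Q+(\eta^2+W^2)\|g\|^2\big).$$

By (7), the term $C\delta\|x-x^*\|^2$ is absorbed on the left. Multiplying by $\delta/W$ and using (7) again,

$$\delta\Phi\le C\eta\Big(Q+\frac\eta h\|g\|^2\Big)+C\Lambda.$$

Substituting into (11) proves the lemma. ∎

Iteration (1) has the form in Lemma 3, with $d=0$ and $\|\xi\|^2\le A(4\|g\|^2+\sigma^2Z)$. By (6), for small $\eta$,

$$\|g\|^2\le C(h/\eta)R^2+C\eta\sigma^2Z/s.\tag{12}$$

Keep only the terms $t\ge N$ on the left and divide by $Te^{\delta N}$. Since $Z\le eTe^{\delta N}$ and $h/\eta\le T$, we obtain (2) for small $\eta$. ∎

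### Proof of Lemma 1

Take $f(x)=\lambda x^2/2$, $x_0=1$ and $\sigma=0$, and put $G_\lambda(u)=\sum_t\mathbf E[x_t]u^t$. By (2), $G_\lambda$ is analytic in $|u|<e^{1/(2T)}$ for each $\lambda\in[\mu,1]$.

Since $\sum|w_i|\le\sqrt A$, the series $\hat w=\sum_iw_iu^{i+1}$ converges for $|u|\le1$. There, (1) gives $(1-u+\lambda\hat w)G_\lambda=1$. Define

$$H=\frac{1-u+\hat w}{1-u+\mu\hat w}=\kappa-(\kappa-1)(1-u)G_\mu.$$

The second expression extends $H$ to the larger disc. For $\vartheta\in[0,1]$ and $\lambda=\mu+\vartheta(1-\mu)$, the identity

$$(1-\vartheta+\vartheta H)\big(\mu+(\lambda-\mu)(1-u)G_\lambda\big)=\lambda$$

holds in the unit disc, and hence in the larger one. Thus $H$ omits $(-\infty,0]$, and $\Psi=\sqrt H$ has positive real part. We have $\Psi=1$ at $u=0$ and $\Psi=\sqrt\kappa$ at $u=1$.

From now on, arguments of functions refer to the variable $z$, where $u=e^{-z}$. Set $X(n)=H(1/n)$. As $G_\mu$ is real and nonzero for $0\le u<1$, it is positive there. Hence $X(n)<\kappa$.

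We apply the Schwarz–Pick lemma to $\Psi$ on $\operatorname{Re}z>0$. For real $x>0$ it states

$$\left|\frac{\Psi(z)-\Psi(x)}{\Psi(z)+\Psi(x)}\right|\le\left|\frac{z-x}{z+x}\right|.$$

It follows that $x\Psi(x)$ is nondecreasing and $\Psi(x)/x$ is nonincreasing. In particular $X(n)/n^2$ is nonincreasing. It also follows that

$$|H(z)|\le X(n)\,|1+nz|^4\qquad\text{when }\operatorname{Re}z=1/n.\tag{13}$$

**(a)** On the half-plane $\operatorname{Re}z>-1/(2T)$, the same argument shows that $(x+1/(2T))\Psi(x)$ is nondecreasing. Comparing $x=0$ with $x=1/n$ gives the lower bound. Harnack's inequality in the unit disc gives $\Psi(1/n)\le\coth(1/(2n))\le1+2n$.

**(b)** Write $X=X(n)$, $V=n\sum_{i<n}|w_i|$ and $\hat w_n=\sum_{i<n}w_iu^{i+1}$. Let $J$ be a large absolute constant. By (a) and $X<\kappa$, we may assume $n\ge J$ and $V<\kappa$. Consider

$$\mathcal E=H(1-u+\mu\hat w_n)-(1-u+\hat w_n)=(1-\mu H)(\hat w-\hat w_n).$$

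The last expression shows that $e^{nz}\mathcal E$ is bounded on $\operatorname{Re}z\ge1/n$. On the boundary line, (13) and $|1-u|\le|z|$ give

$$n|\mathcal E|\le|1+nz|^5(2X+1+V).$$

The maximum principle for $e^{nz}\mathcal E/(1+nz)^5$ yields

$$n\mathcal E(J/n)\le e^{1-J}(1+J)^5(2X+1+V).$$

On the other hand, $H(J/n)\ge X/J^2$ and $J/2\le n(1-e^{-J/n})\le J$. Therefore

$$n\mathcal E(J/n)\ge XJ^{-2}(J/2-1)-J-V.$$

For $J$ large enough, these two bounds imply $X\lesssim1+V$.

**(c)** We have $(1-\mu H)\hat w=(1-u)(H-1)$ and $\kappa/9\le X(T)<\kappa$. Hence

$$\hat w(1/T)\gtrsim\kappa/T,\tag{14}$$

which proves the first claim.

The second claim is immediate if $X(n)\ge\kappa/36$. Otherwise $n<T/2$ by (a). Put

$$z_0=\frac2n-\frac1T,\qquad\chi=\frac{\sqrt\kappa-\Psi}{\sqrt\kappa+\Psi}.$$

Then $1/n<z_0<2/n$, so $\Psi(z_0)\le2\Psi(1/n)\le\sqrt\kappa/3$ and $\chi(z_0)\ge1/2$. Since $\operatorname{Re}\Psi>0$, we also have $|\chi|\le\min(1,|1-\mu H|)$.

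For $\operatorname{Re}z\ge1/T$ we have $|\hat w-\hat w_n|\le\Omega_n$. Thus, on $\operatorname{Re}z=1/n$,

$$|\chi\hat w_n|\le|z||H-1|+\Omega_n\le|1+nz|^5\Big(\frac{1+X(n)}n+\Omega_n\Big).$$

The function $P(z)=e^{1-nz}\hat w_n(2/n-z)$ is a polynomial in $e^{-z}$, and $|P|=|\hat w_n|$ on that line. Apply the maximum principle to $\chi P/(1+nz)^5$ and evaluate at $z_0$. This gives

$$|\hat w_n(1/T)|\lesssim\frac{1+X(n)}n+\Omega_n.$$

Together with (14), this proves the claim. ∎

### Proof of Lemma 2

Let $f(x)=x^2/2$. Let $\gamma_t$ be the mean of the noiseless run from $x_0=1$, so that $\gamma_{t+1}=\gamma_t-(w*\gamma)_t$.

**First claim.** Start from $x_0=0$, with independent noise of variance $1$. The noise at step $j$ enters with coefficient $-\alpha(\tau_j)\mathbf 1[\tau_j\le j]$. Its propagation to time $t$ depends only on later staleness values and has mean $\gamma_{t-j-1}$. Orthogonality and Jensen's inequality give

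$$\mathbf Ex_t^2\ge\sum_{j<t}\mathbf E\big[\alpha(\tau)^2\mathbf 1[\tau\le j]\big]\gamma_{t-j-1}^2.$$

Letting $N\to\infty$ in (2), we get $A\sum\gamma_t^2\le1/s$.

Let $n$ be the first time with $|\gamma_n-1|>1/2$, which exists because $\gamma_t\to0$. Then $A\le4/(sn)$, and

$$\frac12<\frac32n\sum_{i<n}|w_i|\le\frac32n\sqrt{AF(n)}\le3\sqrt{nF(n)/s}.$$

So $36nF(n)>s$. Hence $h\le36n$ and $A\le144/(sh)$.

**Second claim.** Now $s=1$. In the noiseless run, write $x_t=\gamma_t+\sum_{j<t}\gamma_{t-j-1}\xi_j$, where $\xi_j$ is the martingale part of step $j$. By (2), $\Xi=\sum\mathbf E\xi_t^2$ is finite.

Put $U_t=\alpha(\tau)\gamma_{t-\tau}$ and $\mathcal V=\sum_t\operatorname{Var}U_t$. The conditional variance of $\xi_t$ is a shift-invariant quadratic form in the trajectory, so orthogonality gives

$$\mathbf E\xi_t^2=\operatorname{Var}U_t+\sum_{j<t}\operatorname{Var}(U_{t-j-1})\,\mathbf E\xi_j^2.$$

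Thus $\Xi=\mathcal V(1+\Xi)$, and $\mathcal V<1$. Since $\mathbf EU_t=\gamma_t-\gamma_{t+1}$ is square-summable and $\sum\mathbf EU_t^2=A\sum\gamma_t^2$, we get $A<\infty$. Lemma 1 therefore applies.

We next show $X(h)\lesssim1$. For $h<100$ this is Lemma 1(a). Otherwise let $n=\lfloor h/100\rfloor$, so that $F(2n)\le F(h-1)\le2/h$. For $t<2n$ we then have $(\mathbf EU_t)^2\le(2/h)\mathbf EU_t^2$. Hence

$$\sum_{t<2n}\mathbf EU_t^2\le2,\qquad|\gamma_t-1|\le\sqrt{8n/h}<\tfrac12\quad(t\le2n).$$

The terms $n\le t<2n$ give $\sum_{i<n}p_i\alpha(i)^2\le8/n$, so $\sum_{i<n}|w_i|\lesssim1/n$. Lemma 1(b) and monotonicity give $X(h)\lesssim1$.

The harmonic function $\operatorname{Re}(1+\Psi)^{-1}$ takes values in $(0,1)$ and is at least $c$ at $u=e^{-1/h}$. So $|\Psi|\le C$ on a set $E$ of boundary points $u=e^{i\phi}$, $|\phi|\le\pi$, with harmonic measure at least $c/2$ from that point. The Poisson kernel is at most $C/(h\phi^2)$, so $\int_E\phi^{-2}d\phi\gtrsim h$.

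On $E$ we have $|\mu H|\le1/2$, because $\kappa\ge\kappa_0$. Consequently $|\hat w|\lesssim|\phi|$ and $|G_1|\gtrsim1/|\phi|$ there. Parseval's identity and $|\hat w|^2\le A$ now give

$$2\pi>2\pi\mathcal V=\int_{-\pi}^{\pi}(A-|\hat w|^2)|G_1|^2\,d\phi\ge cAh-C.$$

Hence $A\lesssim1/h$. ∎

### Proof of Theorem 3

If $h\ge2$, then $F(h-1)<s/(h-1)$, and Lemma 2 gives $\sum_{i<h-1}|w_i|\le\sqrt{AF(h-1)}\lesssim1/h$. By Lemma 1(b), $X(h)\le4X(h-1)\lesssim1$. For $h=1$, Lemma 1(a) gives the same bound.

Lemma 1(a) with $n=h$ now yields $T\gtrsim h\sqrt\kappa$, and in particular $T\ge h$. Lemma 1(c) gives $\kappa/T\lesssim\sqrt A\lesssim(sh)^{-1/2}$. This proves the first assertion.

Let $p$ be unimodal with mode $i_0$. By (4), it suffices to show $\Gamma(2T)\gtrsim\kappa/T$. Sequences satisfying (3) up to universal factors are enough, since they can be rescaled. Put $b(n)=(1+X(n))/n^2$. This function is nonincreasing, and $b(h)\lesssim h^{-2}$.

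**The increasing part of $p$.** For $h\le n\le i_0$ we have $p_n\ge F(h)/h\ge s/h^2$, and $p_i\le p_n$ for $i<n$. By Lemma 1(b),

$$\frac{b(n)}{\sqrt{p_n}}\lesssim\frac{h}{\sqrt s\,n^2}+\frac1n\sum_{i<n}\sqrt{p_i}\,|\alpha(i)|.$$

Hardy's inequality states that $\sum_{n\ge1}(n^{-1}\sum_{i<n}a_i)^2\le4\sum a_i^2$. With Lemma 2 it gives

$$\sum_{h\le n\le i_0}\frac{b(n)^2}{p_n}\lesssim\frac1{sh}+A\lesssim\frac1{sh}.\tag{15}$$

**A flat profile.** Put $i_1=\max(h,i_0)$. Let $n$ be the largest integer in $[h,T]$ with

$$b(n)^2\sum_{i_1\le i<n}\frac1{p_i}\le\frac1{sh}.$$

It exists, and $n\ge\min(i_1,T)$. By (15) and monotonicity, $b(n)\mathbf 1_{[0,n)}$ satisfies (3) up to universal factors. Its mass is $nb(n)$.

Write Lemma 1(c) as $\kappa/T\le C_2(nb(n)+\Omega_n)$, with $C_2\ge9$. If $nb(n)\ge\kappa/(2C_2T)$, we are done. By Lemma 1(a), this includes the case $n=T$.

**A profile following the tail.** In the remaining case, $i_1\le n<T$ and

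$$\Omega_n\ge\frac\kappa{2C_2T}>nb(n).$$

Maximality of $n$, together with $p_i\ge p_n$ on $[i_1,n]$, gives $p_n\le shn\,b(n)^2$.

Let $\pi_n=\sum_{n\le i<n+T}p_i$. As $p$ is nonincreasing beyond $n$,

$$\Omega_n^2\le A\sum_{i\ge n}p_ie^{-2i/T}\lesssim\frac{\pi_n}{sh}.$$

In particular $\pi_n>0$. Define the nonincreasing sequence

$$v_i=\frac{p_{\max(i,n)}}{\sqrt{sh\,\pi_n}}\ \mathbf 1[i<n+T].$$

Its height satisfies

$$v_0\le b(n)\,\frac{nb(n)}{\sqrt{\pi_n/(sh)}}\lesssim b(n).$$

So its cost on $[h,n)$ is at most a constant times that of the flat profile. Its cost on $[n,\infty)$ equals $1/(sh)$. Its mass is at least $\sqrt{\pi_n/(sh)}\gtrsim\Omega_n\gtrsim\kappa/T$, as required. ∎

### Proof of Corollary 1

For $\tau\equiv0$ we have $h=\lceil s\rceil$, so Theorem 1 gives $T^*\asymp\kappa s$. *SyncPSGD* is sequential SGD with variance $\sigma^2/m$ [1, Theorem 1]. Applying our Theorem 1 with $s/m$ in place of $s$ gives $\asymp\kappa\max(1,s/m)$ rounds of $m$ gradients each. The last claim is the general bound of Theorem 1 divided by $\kappa s$. ∎

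### Proof of Corollary 2

All the laws are unimodal. Flat profiles and Cauchy–Schwarz give, for $M,n\ge h$,

$$M\min\Big\{h^{-2},\Big(sh\sum_{h\le i<M}p_i^{-1}\Big)^{-1/2}\Big\}\le\Gamma(M)\le\frac n{h^2}+\sqrt{\frac{\mathbf P[n\le\tau<M]}{sh}}.\tag{16}$$

Also, $\Gamma$ is nondecreasing and $1/h\le\Gamma(M)\le M/h^2$.

*Row 1.* For CMP, $p_{i+1}/p_i=(m/(i+1))^\nu$, so $\mathbf P[\tau\notin[m/2,2m)]\le C_\nu e^{-c_\nu m}$. The constant law satisfies this trivially. Hence $h\asymp m$, and (16) with $n=\max(h,2m)$ gives $\Gamma(M)\asymp1/m$.

*Row 2.* Here $p_i\le1/m$ for all $i$, and $p_i\asymp1/m$ for $i\le2m$. Thus $h\le2m$ and $h\asymp\sqrt{ms}$. By (16) with $n=h$,

$$\Gamma(M)\asymp\sqrt{\min(M,2m)/h^3}.$$

Minimizing in (4) gives the order $\kappa^{2/3}h+\kappa h^{3/2}m^{-1/2}$.

*Rows 3 and 4.* Here $m<h\lesssim m$. For row 3 put

$$K=\log(2m/s),\qquad n_1=\lfloor h+mK/2\rfloor,\qquad n_2=\lceil h+mK\rceil,$$

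and use $4^{-j/m}\le mp_{m+j}\le e^{-j/m}$. For row 4 put $K=(m/s)^{1/(a+2)}$ and $n_1=n_2=\lceil hK\rceil$, and use $p_i\asymp m^ai^{-1-a}$. In both cases $n_1\asymp n_2\asymp mK$, and

$$\sum_{h\le i<n_1}p_i^{-1}\lesssim\frac{m^3}s,\qquad\mathbf P[\tau\ge n_2]\lesssim\frac{K^2s}m.$$

By (16), $\Gamma(M)\asymp\min(M,mK)/m^2$. Hence $\mathcal T\asymp m\sqrt\kappa+\kappa m/K$. ∎

### Proof of Theorem 4

We use the notation of the proof of Theorem 2, decreasing the universal $\eta$ if necessary. Constants $C_1$ may depend on $q,\kappa,\theta$.

**Regularity of the rule.** Markov's inequality gives $F(2m)\ge1/2$. Thus $\theta m\le h\le2m$ and $M\le T\le C_1m$.

The law $p$ is unimodal, and $p_i\ge1/(C_1m)$ on $[h,M)$. Before the mode this follows from $p_i\ge s/h^2$. After the mode it follows from monotonicity and the positivity of $q$. Since $y$ is monotone and $y_0\le h^{-2}$, both $m\alpha$ and $m^2\alpha^2$ have supremum and total variation at most $C_1$.

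**Regularity of the schedule.** Fix a small $\varepsilon\in(0,\theta]$ depending only on $q,\kappa,\theta$. We claim that, with the probability stated in the theorem,

$$\Big|\#\{t\in I:\ t-\tau_t\in J,\ \tau_t<k\}-\sum_{t\in I}\ \sum_{i<k,\ t-i\in J}p_i\Big|\le\varepsilon^3m\tag{17}$$

for all $k\le M$, all intervals $J\subseteq\mathbb Z$, and all intervals $I\subseteq[0,N+T)$ of length at most $h$.

Consider a time window of fixed length exceeding $(M+h)/m+4$. Within it, the pairs (finish time, start time) of one worker form a point process of intensity $q(a-b)\,da\,db$. This process has boundedly many points, because $d_0>0$. The $m$ workers are independent.

Fix $\varepsilon'>0$ and apply Hoeffding's inequality to the cells of a sufficiently fine finite grid. Since $q$ is bounded, the following counts are all within $\varepsilon'm$ of their means, except with probability exponentially small in $m$:

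- the number of pairs in any region defined by interval constraints on $a$, $b$ and $a-b$;
- the number of completions in any subinterval, whose mean is $m$ times its length.

The second estimate converts time differences into index differences with error at most $\varepsilon'm+1$. For large $m$, this conversion changes the first count by at most $C_1\varepsilon'm$. Choose $\varepsilon'$ small compared with $\varepsilon^3/C_1$. On the good events every unit of time contains a completion, so $N+T+C_1$ windows with integer starting times cover all the relevant jobs. A union bound proves (17) for large $m$.

**Comparison with the mean kernel.** Fix a schedule satisfying (17). Put

$$(Ug)_t=\alpha(\tau_t)g_{t-\tau_t},\qquad\xi_t=-\alpha(\tau_t)\zeta_t\mathbf 1[\tau_t\le t].$$

Then $x_{t+1}=x_t-(Ug)_t+\xi_t$. Summation by parts in (17), with $J=\mathbb Z$, gives

$$\sum_{t\in I}\alpha(\tau_t)^2\le hA+C_1\varepsilon^3/m\le3\eta^2/s.$$

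Splitting time into blocks of length $h$, we obtain

$$\|\xi\|^2\le C\eta^2\sigma^2Z/(sh).\tag{18}$$

Each iterate is read by one job. Hence $U$ and the operator $\Delta g=w*g-Ug$ have norm at most $C_1/m$.

Let $\ell=\lfloor\varepsilon m\rfloor$ and $\Pi=\ell^{-1}\sum_{0\le j<\ell}S^j$. By (17) and summation by parts, the matrix entries of $\Pi\Delta\Pi$ are at most $C_1\varepsilon^3/\ell^2$ in absolute value. They vanish unless the lag lies in $[0,M+2\ell]$. This operator therefore has norm at most $C_1\varepsilon/m$.

Put $\mathcal B^2=\|g\|^2+(h/\eta)(R^2+\|\xi\|^2)$. The Lipschitz property of $\nabla f$ and martingale orthogonality give

$$\|g-\Pi g\|\le C_1\varepsilon\|g\|+C\sqrt\ell\,(R+\|\xi\|)\le C_1\sqrt\varepsilon\,\mathcal B.$$

It follows that $\|\Pi\Delta g\|\le C_1\sqrt\varepsilon\,\mathcal B/m$.

With $B_0=0$, define

$$x'=x-\frac1\ell\sum_{0\le j<\ell}B_j\Delta g,\qquad g'_t=\nabla f(x'_t).$$

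Then $x'_0=x_0$ and $\|g'-g\|\le\|x'-x\|\le C_1\varepsilon\|g\|$. Direct substitution gives

$$x'_{t+1}=x'_t-(w*g')_t+d_t+\xi_t,\qquad d=\Pi\Delta g+w*(g'-g).$$

Here $d_t$ is known at time $t$, and $\|d\|\le C_1\sqrt\varepsilon\,\mathcal B/m$. Applying Lemma 3 to $x'$ yields

$$\|g\|^2\le C(h/\eta)(R^2+\|\xi\|^2)+C_1\varepsilon\mathcal B^2.$$

Choose $\varepsilon$ so that $C_1\varepsilon\le1/2$. Together with (18), this gives (12) with universal constants, and (2) follows as before. ∎
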